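# The Cost of Projections for Minimum-Norm Fixed Points of Pseudocontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex subset of a real Hilbert space, and let $T:K\to K$ be a continuous pseudocontractive mapping with minimum-norm fixed point $x^*$. We seek $x\in K$ with $\|x-Tx\|\le\varepsilon\|x^*\|$ and $\|x\|\le(1+\varepsilon)\|x^*\|$. We give an implicit scheme that finds such a point with $O(\varepsilon^{-1/2})$ projections onto $K$. If $T$ has a known Lipschitz constant $L$, an explicit scheme succeeds with any budget of $M\ge C\varepsilon^{-1/2}$ projections and $\mathrm{poly}(L,1/\varepsilon)\exp(O(1/(\varepsilon M)))$ evaluations of $T$. For deterministic black-box schemes in infinite dimension, we prove that the order $\varepsilon^{-1/2}$ is optimal and that the exponent $1/(\varepsilon M)$ is optimal up to a factor $O(\log(2+\varepsilon M^2))$, even for nonexpansive $T$. Thus an explicit scheme with the optimal order of projections needs $\exp(\Theta(\varepsilon^{-1/2}))$ evaluations, and one with polynomially many evaluations needs nearly $1/\varepsilon$ projections.

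## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. A mapping $T:K\to K$ is *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ on $K$, and *nonexpansive* if this holds with $L=1$. It is *pseudocontractive* if $A:=I-T$ is monotone, that is,

$$\langle Ax-Ay,x-y\rangle\ge0,\qquad x,y\in K. \tag{1.1}$$

Nonexpansive mappings have this property. By a *problem* we mean a pair $(K,T)$ in which $T:K\to K$ is continuous and pseudocontractive and has a nonempty fixed point set $F(T)$. Its *minimum-norm fixed point* is $x^*=P_{F(T)}0$.

For $u\in K$ and $\lambda>0$, let $J_\lambda u$ be the solution $x\in K$ of

$$x=\frac1{1+\lambda}u+\frac\lambda{1+\lambda}Tx. \tag{1.2}$$

By the theorems of Browder [1] and of Morales and Jung [2], $J_\lambda u$ converges strongly to $J_\infty u:=P_{F(T)}u$ as $\lambda\to\infty$. When $0\in K$, the choice $u=0$ gives $x^*$. When $0\notin K$, this choice is unavailable. Yang, Liou and Yao [3] overcame the difficulty for nonexpansive mappings by inserting a projection into the scheme. Zegeye, Shahzad and Alghamdi [4] then proved the following results.

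**Theorem ZSA1** (see [4]). *For every problem and all $\beta,t\in(0,1)$, the equation*

$$y_t=\beta P_K[(1-t)y_t]+(1-\beta)Ty_t \tag{1.3}$$

*has a unique solution in $K$, and $y_t\to x^*$ strongly as $t\to0$.*

**Theorem ZSA2** (see [4]). *If $T$ is also Lipschitz, then under suitable conditions on the parameters the iteration*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n\big(x_n-P_K[(1-t_n)x_n]\big) \tag{1.4}$$

*converges strongly to $x^*$.*

The projection is thus the price paid for $0\notin K$. It occurs inside equation (1.3) and at every step of (1.4). Computing it means solving a convex program, which may cost far more than evaluating $T$. This raises the following question.

*How many projections are needed to approximate the minimum-norm fixed point, and to what extent can evaluations of $T$ replace them?*

Call $x\in K$ an *$\varepsilon$-solution* if

$$\|x-Tx\|\le\varepsilon\|x^*\|,\qquad \|x\|\le(1+\varepsilon)\|x^*\|. \tag{1.5}$$

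Such points converge strongly to $x^*$ as $\varepsilon\to0$. If $0\in K$, then $J_{1/\varepsilon}0$ is an $\varepsilon$-solution, and it uses no projection.

We consider deterministic schemes that learn about $(K,T)$ only through projections, membership tests for $K$, evaluations of $T$, and implicit steps (1.2). A scheme without implicit steps is *explicit*. Writing $c$ and $C$ for positive absolute constants, we prove the following for small $\varepsilon$. The lower bounds assume that $H$ is infinite-dimensional.

1. For every problem, $C\varepsilon^{-1/2}$ projections and as many implicit steps yield an $\varepsilon$-solution. At least $c\varepsilon^{-1/2}$ projections are necessary, however many other operations are allowed.
2. For $L$-Lipschitz $T$ and $M\ge C\varepsilon^{-1/2}$, an explicit scheme succeeds with $M$ projections and $C(1+L)^3\varepsilon^{-4}e^{C/(\varepsilon M)}$ evaluations.
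3. An explicit scheme that succeeds for all nonexpansive $T$ with $M$ projections and $N\ge2$ evaluations must satisfy
$$\log N\ge\frac{c}{\varepsilon M\log(2+\varepsilon M^2)}.$$

So evaluations can replace projections, but only at an exponential rate of exchange.

We now compare these results with earlier work. For nonexpansive mappings on the whole space, order $1/\varepsilon$ evaluations are sufficient [5] and necessary [6] for the first inequality in (1.5). Hence a scheme that projects at every evaluation, such as (1.4), uses at least order $1/\varepsilon$ projections in the worst case. Pang [7] and Barros et al. [8] obtain rates for best approximation under error bounds, and [7] also gives lower bounds for a class of projection methods. We assume no error bound.

In convex minimization, projections can be saved with only polynomially many subgradient calls. This was shown by Mahdavi et al. [9] and by Thekumparampil et al. [10], the latter using the sliding technique of Lan [11]. Those methods evaluate the objective outside the constraint set, whereas our $T$ is defined only on $K$. We know of no earlier result of type 1–3 for self-mappings.

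Our upper bounds adapt Nesterov's acceleration [12, 13], and our lower bounds use the resisting oracle of Nemirovsky and Yudin [14]. There are two main new ingredients. The first is that acceleration survives for a general pseudocontraction if the parameters in (1.2) decrease geometrically. The second is a nonexpansive mapping with an exponential speed profile, which shows that the resulting exponential cost cannot be avoided.

## 2. Preliminaries

The constants $c$ and $C$ may change from line to line, and $a_+=\max\{a,0\}$. We use three known facts.

**Lemma 2.1** (see [15]). *The projection $P_K$ is nonexpansive, and $\langle y-P_Ky,w-P_Ky\rangle\le0$ for all $y\in H$ and $w\in K$.*

**Lemma 2.2** (see [16]). *For every problem, $F(T)$ is closed and convex. If $x_n\in K$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

In particular, if $\varepsilon_n\to0$, every weak cluster point of a sequence of $\varepsilon_n$-solutions equals $x^*$. The norm bound in (1.5) then gives strong convergence.

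**Lemma 2.3** (see [2, 17]). *For every problem, every $u\in K$ and every $\lambda\in(0,\infty)$, equation (1.2) has a unique solution $J_\lambda u\in K$. This solution lies in every closed convex $T$-invariant subset of $K$ that contains $u$. Moreover, $J_\lambda u\to P_{F(T)}u$ strongly as $\lambda\to\infty$.*

Since $u-J_\lambda u=\lambda AJ_\lambda u$, monotonicity shows that $J_\lambda$ is nonexpansive and that

$$\|u-J_\lambda u\|^2+\|J_\lambda u-x^*\|^2\le\|u-x^*\|^2. \tag{2.1}$$

**Definition 2.4.** An *operation* at a point $y\in H$ is one of the following:

- a *membership test*, which reports whether $y\in K$;
- a *projection*, which returns $P_Ky$;
- an *evaluation*, which returns $Ty$;
- an *implicit step*, which returns $J_\lambda y$ for a chosen $\lambda\in(0,\infty]$.

If $y\notin K$, the last two operations report only that fact. A *scheme* performs operations and then outputs a point of $H$. Each choice it makes is an arbitrary function of the earlier answers. The total number of operations has some finite bound, which may depend on the accuracy and on a prescribed Lipschitz constant, but not on the individual problem.

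The next lemma is a form of the resisting oracle argument [14].

**Lemma 2.5.** *Let $(K,T)$ be a problem in $\mathbb R^D$, and let $H_0\subset H_1\subset\cdots$ be coordinate subspaces of $\mathbb R^D$. Suppose that each kind of operation used by a scheme has an integer price $\pi\ge0$ such that, for every $l$, any vector it returns at a point of $H_l$ lies in $H_{l+\pi}$. Suppose that the scheme works in an infinite-dimensional space $H$ and always spends at most $l^*$. Then there is a linear isometry $U:\mathbb R^D\to H$ such that its output $y$ on the problem $(UK,UTU^*)$ satisfies $U^*y\in H_{l^*}$.*

*Proof.* We build $U$ while the scheme runs, starting with any isometry on $H_0$. Suppose that $l$ has been spent, that $U$ is defined on $H_l$, and that an operation of price $\pi$ is requested at $y$. Extend $U$ isometrically to $H_{l+\pi}$, sending the new coordinate vectors to vectors orthogonal to all points submitted so far, including $y$.

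All later extensions obey the same rule. Hence $U^*y$ is already determined and belongs to $H_l$. Now $y\in UK$ if and only if $y=UU^*y$ and $U^*y\in K$. Also, any vector returned is the image under $U$ of the corresponding answer at $U^*y$, and that answer lies in $H_{l+\pi}$. The reply is therefore independent of the later extensions.

When the scheme stops, complete $U$ with vectors that are also orthogonal to the output. □

## 3. Main Results

We begin with the upper bounds. Fix a problem $(K,T)$. For $t\in(0,1/2]$, put

$$\Psi(x,u)=\frac12\|x-u\|^2+\frac{t}{2(1-t)}\|u\|^2.$$

Minimizing over $u\in H$ shows that

$$\Psi(x,u)\ge\frac t2\|x\|^2. \tag{3.1}$$

**Lemma 3.1.** *Let $x,y,q\in H$, $w\in K$ and $u=P_K[(1-t)y]$. Then*

$$\Psi(x,u)-\Psi(q,w)+\langle u-x,x-q\rangle+\frac t2\|q-y\|^2\le\langle x-y,q-x\rangle+\frac12\|x-y\|^2. \tag{3.2}$$

*Proof.* Expanding the quadratic form $\Psi$ at $(y,u)$ gives

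$$\Psi(q,w)=\Psi(y,u)+\langle y-u,q-y\rangle+\frac{\langle u-(1-t)y,w-u\rangle}{1-t}+\Psi(q-y,w-u).$$

The third term is nonnegative by Lemma 2.1, and the fourth is at least $\frac t2\|q-y\|^2$ by (3.1). On the other hand,

$$\Psi(x,u)=\Psi(y,u)+\langle y-u,x-y\rangle+\tfrac12\|x-y\|^2.$$

Subtracting, and writing $y-u=-(x-y)-(u-x)$, we obtain (3.2). □

Our scheme consists of blocks. A *block* has a length $b\ge1$, parameters $t\in(0,1/2]$ and $\lambda\in(0,\infty]$, and a *centre* $\bar z\in H$. Set

$$a_k=\frac k{12},\qquad \sigma_k=\sum_{i=1}^ka_i=\frac{k(k+1)}{24},\qquad \gamma_k=\frac{\sigma_k}4\quad(0\le k<b),\qquad\gamma_b=0.$$

Starting from $\theta_b=0$, define backwards

$$\pi_k=\gamma_k\theta_k,\qquad\theta_{k-1}=\frac{a_k+\pi_k}{\sigma_k+\gamma_{k-1}+\pi_k}\in(0,1],\qquad k=b,\dots,1. \tag{3.3}$$

With $x_0=z_0=\bar z$, compute for $k=1,\dots,b$

$$\begin{aligned}
y_k&=(1-\theta_{k-1})x_{k-1}+\theta_{k-1}z_{k-1}, &\qquad u_k&=P_K[(1-t)y_k],\\
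x_k&=J_{5^{b-k}\lambda}\,u_k, & z_k&=z_{k-1}+a_k(x_k-y_k).
\end{aligned} \tag{3.4}$$

The *output* of the block is $x_b$, and the next centre is

$$\bar z^+=\frac{z_b+t\sum_{k=1}^ba_ky_k}{1+t\sigma_b}.$$

**Proposition 3.2.** *Every block satisfies*

$$2\sigma_b\Psi(x_b,u_b)+(1+t\sigma_b)\|\bar z^+-x^*\|^2\le\|\bar z-x^*\|^2+\frac{t\sigma_b}{1-t}\|x^*\|^2. \tag{3.5}$$

*Proof.* Write $\alpha_k=x_k-y_k$, $h_k=u_k-x_k$ and $\Psi_k=\Psi(x_k,u_k)$. For each $k$, apply (3.2) with $(x,y)=(x_k,y_k)$ three times:

- with $(q,w)=(x^*,x^*)$ and weight $a_k$;
- with $(q,w)=(x_{k-1},u_{k-1})$ and weight $\sigma_{k-1}+\gamma_{k-1}$;
- with $(q,w)=(x_{k+1},u_{k+1})$ and weight $\gamma_k$.

Terms of weight zero are omitted. Add all these inequalities.

On the left, the values of $\Psi$ sum to

$$\sum_{k=1}^ba_k\big(\Psi_k-\Psi(x^*,x^*)\big)+\sum_{k=1}^{b-1}\sigma_k(\Psi_{k+1}-\Psi_k)=\sigma_b\big(\Psi_b-\Psi(x^*,x^*)\big).$$

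Since $\sigma_k+\gamma_k=5\gamma_k$ for $k<b$, the terms containing the vectors $h_k$ sum to

$$\sum_{k=1}^ba_k\langle h_k,x_k-x^*\rangle+\sum_{k=1}^{b-1}\gamma_k\langle5h_{k+1}-h_k,x_{k+1}-x_k\rangle. \tag{3.6}$$

If $\lambda<\infty$, then

$$h_k=5^{b-k}\lambda Ax_k,\qquad 5h_{k+1}-h_k=5^{b-k}\lambda(Ax_{k+1}-Ax_k),$$

so (3.6) is nonnegative by (1.1). If $\lambda=\infty$, it is nonnegative by Lemma 2.1 applied to $F(T)$. Among the terms $\frac t2\|q-y_k\|^2$, we keep only those with $q=x^*$.

On the right, index $k$ contributes $\langle\alpha_k,g_k\rangle+\frac12(\sigma_k+\gamma_{k-1}+\gamma_k)\|\alpha_k\|^2$, where

$$g_k=a_k(x^*-x_k)+(\sigma_{k-1}+\gamma_{k-1})(x_{k-1}-x_k)+\gamma_k(x_{k+1}-x_k).$$

By (3.4),

$$\gamma_k(x_{k+1}-x_k)=\pi_k(z_{k-1}-x_k)+\pi_ka_k\alpha_k+\gamma_k\alpha_{k+1}.$$

By (3.3),

$$(a_k+\pi_k)z_{k-1}+(\sigma_{k-1}+\gamma_{k-1})x_{k-1}=(\sigma_k+\gamma_{k-1}+\pi_k)y_k.$$

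Consequently,

$$g_k=a_k(x^*-z_{k-1})+(\pi_ka_k-\sigma_k-\gamma_{k-1}-\pi_k)\alpha_k+\gamma_k\alpha_{k+1}.$$

Now use the identity

$$2a_k\langle\alpha_k,x^*-z_{k-1}\rangle=\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2+a_k^2\|\alpha_k\|^2$$

and the inequality $2\langle\alpha_k,\alpha_{k+1}\rangle\le\|\alpha_k\|^2+\|\alpha_{k+1}\|^2$. The whole right side is then at most

$$\tfrac12\|\bar z-x^*\|^2-\tfrac12\|z_b-x^*\|^2+\sum_{k=1}^b\Big(\tfrac12a_k^2+\pi_k(a_k-1)-\tfrac12\sigma_k+\gamma_k\Big)\|\alpha_k\|^2.$$

We have $\pi_b=0$, and (3.3) gives $\pi_k\le(a_{k+1}+\pi_{k+1})/5$ for $1\le k<b$. Since $a_{k+1}\le2a_k$, backward induction yields $\pi_k\le a_k$. Each coefficient in the last sum is therefore at most

$$\tfrac32a_k^2-\tfrac14\sigma_k=-\frac{k}{96}<0.$$

We have shown that

$$2\sigma_b\big(\Psi_b-\Psi(x^*,x^*)\big)+t\sum_{k=1}^ba_k\|y_k-x^*\|^2+\|z_b-x^*\|^2\le\|\bar z-x^*\|^2.$$

Convexity of the squared norm gives (3.5). □

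We now join the blocks. Fix a maximal length $b\in\{1,2,\dots,\infty\}$ and parameters $\lambda_i\in(0,\infty]$, and put

$$t_i=2^{-i},\qquad b_i=\min\{b,\lceil2^{i/2}\rceil\},\qquad s_i=t_i\sigma_{b_i},\qquad m_i=\lceil3/s_i\rceil. \tag{3.7}$$

The first centre is $0$. *Stage* $i=1,2,\dots$ consists of $m_i$ consecutive blocks of length $b_i$ with parameters $t_i$ and $\lambda_i$.

**Theorem 3.3.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space, and let $T:K\to K$ be continuous and pseudocontractive with $F(T)\ne\emptyset$. The process (3.4), (3.7) has the following properties.*

(i) *Every output $x$ of stage $i$ satisfies $\|x-Tx\|\le5\|x^*\|/\lambda_i$.*

(ii) *The first $\nu$ stages use at most $260(2^{\nu/2}+2^\nu/b)$ projections and as many implicit steps. At least one of their outputs satisfies $\|x\|^2\le(1+6\cdot2^{-\nu})\|x^*\|^2$.*

(iii) *If $\lambda_i\to\infty$, the centres converge strongly to $x^*$.*

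*In particular, let $\varepsilon\in(0,1)$, $\lambda_i=5/\varepsilon$ and $\nu=\lceil\log_2(3/\varepsilon)\rceil$. Then the output of least norm in the first $\nu$ stages is an $\varepsilon$-solution, and the number of projections is at most*

$$C\Big(\frac1{\sqrt\varepsilon}+\frac1{\varepsilon b}\Big). \tag{3.8}$$

*Proof.* If $x^*=0$, all iterates vanish. Otherwise put $R=\|x^*\|$, $e=\|\bar z-x^*\|^2/R^2$ and $e^+=\|\bar z^+-x^*\|^2/R^2$. By (3.1) and (3.5), a block of stage $i$ with output $x$ satisfies

$$(1+s_i)e^+\le e+s_i\big(1+2t_i-\|x\|^2/R^2\big). \tag{3.9}$$

Initially $e=1$, so $e\le2$ throughout. Note also that $(1+s_i)^{m_i}\ge4$.

(i) Since $\sigma_{b_i}\ge1/12$, inequality (3.5) gives

$$\|u_{b_i}-x_{b_i}\|^2\le2\Psi(x_{b_i},u_{b_i})\le24R^2+R^2.$$

For finite $\lambda_i$ we have $u_{b_i}-x_{b_i}=\lambda_iAx_{b_i}$, which proves (i). For $\lambda_i=\infty$, the output is a fixed point.

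(ii) Stage $i$ uses

$$b_im_i\le b_i+72\cdot2^i/b_i\le74\cdot2^{i/2}+72\cdot2^i/b$$

projections. Summation gives the count.

Let $\mu$ be the least value of $\|x\|^2/R^2-1$ over the outputs of the first $\nu$ stages. We may assume that $\mu>0$. By (3.9), the quantity $E=e+\mu$ satisfies

$$E^+-2t_i\le\frac{E-2t_i}{1+s_i}.$$

Its value $E_i$ after stage $i$ therefore obeys $E_i\le2t_i+E_{i-1}/4$, with $E_0=1+\mu$. Hence

$$\mu\le E_\nu\le4\cdot2^{-\nu}-4\cdot4^{-\nu}+4^{-\nu}(1+\mu)\le4\cdot2^{-\nu}+\mu/4,$$

and so $\mu\le6\cdot2^{-\nu}$.

(iii) By (i) and Lemma 2.2, the lower limit of the norms of the outputs is at least $R$. Thus (3.9) gives $(1+s_i)e^+\le e+s_i\beta_i$ in stage $i$, with $0\le\beta_i\to0$. The value $e_i$ after stage $i$ satisfies $e_i\le e_{i-1}/4+\beta_i$, so $e_i\to0$. Within stage $i$ we have $e\le\max\{e_{i-1},\beta_i\}$, and (iii) follows.

The last assertion follows from (i) and (ii). □

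For Lipschitz mappings, the implicit steps can be approximated without any further projection.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. For $\varepsilon\in(0,1)$, $L\ge0$ and $M\ge C\varepsilon^{-1/2}$, there is an explicit scheme that finds an $\varepsilon$-solution of every problem with $L$-Lipschitz $T$, using at most $M$ projections and at most*

$$C(1+L)^3\varepsilon^{-4}\exp\Big(\frac C{\varepsilon M}\Big) \tag{3.10}$$

*evaluations.*

*Proof.* Take the scheme of Theorem 3.3 with accuracy $\varepsilon/2$ and $b=\lceil C_0/(\varepsilon M)\rceil$. By (3.8), for suitable $C_0$ and $C$, it has $M'\le\min\{M,C/\varepsilon\}$ steps.

To approximate $J_\lambda u$, put $\Gamma=1+\lambda(1+L)$ and iterate from $x=u$ the mapping

$$x\longmapsto x-\Gamma^{-2}(x-u+\lambda Ax)=\Big(1-\frac{1+\lambda}{\Gamma^2}\Big)x+\frac{u+\lambda Tx}{\Gamma^2}.$$

The right side is a convex combination of points of $K$. The operator $I+\lambda A$ is $1$-strongly monotone and $\Gamma$-Lipschitz, so this mapping is a contraction with constant $(1-\Gamma^{-2})^{1/2}$. For $\zeta\in(0,1)$, after $\lceil2\Gamma^2\log(1/\zeta)\rceil$ evaluations we obtain $\tilde x\in K$ with

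$$\|\tilde x-J_\lambda u\|\le\zeta\|u-J_\lambda u\|.$$

Use these approximations in (3.4). Let $Q_k$ be the largest distance from $x^*$ of a vector produced in the first $k$ steps, counting the initial centre. Let $D_k$ be the largest distance between corresponding vectors of the exact and approximate runs. Using (2.1), nonexpansiveness of $P_K$ and $J_\lambda$, and the fact that all coefficients $a_k$ are at most $b/12$, we get

$$Q_k\le2bQ_{k-1},\qquad D_k\le2b(D_{k-1}+\zeta Q_{k-1}).$$

Since $Q_0=\|x^*\|$ and $D_0=0$, it follows that $D_{M'}\le M'\zeta(2b)^{M'}\|x^*\|$.

Choose $\zeta$ so that this bound equals $\varepsilon\|x^*\|/(2+2L)$. Then every approximate output has residual at most $\varepsilon\|x^*\|$, and the one of least norm is an $\varepsilon$-solution.

Finally, $\Gamma\le C5^b(1+L)/\varepsilon$ and $\log(1/\zeta)\le C(1+L)\varepsilon^{-1}\log(2b)$. The total number of evaluations is at most $C(1+L)^3\varepsilon^{-4}25^b\log(2b)$, which gives (3.10). □

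We turn to the lower bounds. For the rest of this section, let

$$0<\varepsilon\le\frac1{64},\qquad d=16\varepsilon,\qquad n=\Big\lfloor\frac1{4d}\Big\rfloor,\qquad B=[1,1+d]\times[0,d]^n.$$

The box $B$ has diameter at most $1$. For $\xi=(\xi_0,\dots,\xi_n)\in B$, write $s=\xi_0-1$.

Let $\varphi$ be a convex $C^1$ function on $[0,\infty)$ with $\varphi(0)=0$ and $0<\varphi'\le1$. For $1\le k\le n$, define

$$v_k=d-kd^2-s-\xi_k,\qquad V_k=\max\{0,v_1,\dots,v_k\},\qquad V_0=0,$$

and put

$$f_k=\varphi(V_k)-\varphi(V_{k-1}),\qquad f_0=\varphi(V_n),\qquad G\xi=\xi+(f_0,f_1,\dots,f_n). \tag{3.11}$$

The offsets $kd^2$ play the same role as in the classical hard functions of [14]. The increments $f_k$ are those of an upwind scheme with convex flux, and the next proof is modelled on the $L^2$ stability of rarefaction waves.

**Lemma 3.5.** *The mapping $G$ is a nonexpansive self-mapping of $B$. Its minimum-norm fixed point is*

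$$\xi^*=(1,\ d-d^2,\ \dots,\ d-nd^2).$$

*Proof.* All $f_k$ are nonnegative, and $f_0\le V_n\le d-s$. If $k\ge1$ and $f_k>0$, then $f_k\le V_k=v_k\le d-\xi_k$. Thus $G(B)\subset B$.

Take two points $\xi,\xi'\in B$. Let $\Delta$ denote the difference of corresponding quantities, and put $S_k=\varphi(V_k)$. We have $v_k\le V_k$, with equality when $f_k>0$, and likewise at $\xi'$. Hence

$$\Delta f_k\,\Delta v_k\ge\Delta f_k\,\Delta V_k.$$

The inverse function $\psi=\varphi^{-1}$ is concave, and $\psi'\ge1$. Therefore $\Delta V_k=\chi_k\Delta S_k$, where

$$\chi_k=\int_0^1\psi'\big((1-\tau)S_k+\tau S_k'\big)\,d\tau.$$

Both $S_k$ and $S_k'$ are nondecreasing in $k$, so $\chi_1\ge\dots\ge\chi_n\ge1$. Since $f_0=\sum_{k\ge1}f_k$, summation by parts gives

$$\begin{aligned}
-2\langle\Delta f,\Delta\xi\rangle&=2\sum_{k=1}^n\Delta f_k\,\Delta v_k\\
&\ge\sum_{k=1}^n\chi_k\big((\Delta S_k)^2-(\Delta S_{k-1})^2+(\Delta f_k)^2\big)\\
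&\ge(\Delta S_n)^2+\sum_{k=1}^n(\Delta f_k)^2=\|\Delta f\|^2.
\end{aligned}$$

This says that $\|G\xi-G\xi'\|\le\|\xi-\xi'\|$.

The fixed points are the points of $B$ at which every $v_k\le0$, and $\xi^*$ is one of them. Any fixed point satisfies $\xi_k-\xi_k^*\ge-s$ for $k\ge1$. Hence $\langle\xi^*,\xi-\xi^*\rangle\ge s(1-nd)\ge0$, which proves minimality. □

We use two choices of the function $\varphi$, of integers $w$ and $N_0$, and of a number $\kappa\ge0$.

**Case (a).** Given an integer $N\ge2$, put

$$N_0=N,\qquad w=\lceil8\log N\rceil,\qquad\kappa=\frac dN,\qquad\ell=\frac{2d}w,\qquad\varphi'(v)=\min\Big\{1,\frac\kappa\ell e^{v/\ell}\Big\}.$$

Then

$$\varphi'(v)\le\frac w{2d}\big(\varphi(v)+\kappa\big). \tag{3.12}$$

Also, $\varphi'(v)=1$ for $v\ge d/4$, because $\ell\log(\ell/\kappa)\le\ell\log N\le d/4$.

**Case (b).** Put $N_0=1$, $w=\lceil2/\sqrt d\,\rceil$, $\kappa=0$ and $\varphi(v)=v$.

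In both cases,

$$\varphi(d/2)\ge d/4. \tag{3.13}$$

Define

$$\delta=\frac{dw^2}4,\qquad\rho_i=\big((1+\delta)2^{1-i}-\delta\big)_+\quad(i\ge1),\qquad j=w\Big\lceil\log_2\Big(1+\frac1\delta\Big)\Big\rceil. \tag{3.14}$$

Then $\rho_1=1$, $\rho_{1+j/w}=0$, and $0\le\rho_{i-1}-\rho_i\le\rho_i+\delta$ for $i\ge2$. In Case (b) we have $\delta\ge1$, so $\rho_2=0$ and $j=w\le\varepsilon^{-1/2}$.

For integers $p,r\ge0$, consider the compact convex sets

$$E_p=\{\xi\in B:\xi_k=0\text{ for }k>pj\},$$

$$Z_r^p=\Big\{\xi\in B:\sum_{k>pj+(i-1)w}\xi_k\le\rho_i(s+r\kappa)\text{ for all }i\ge1\Big\}.$$

They satisfy

$$E_p\subset Z_0^p\subset Z_1^p\subset\cdots\subset E_{p+1}. \tag{3.15}$$

The next lemma shows that $N_0$ rounds of applying $G$ and taking convex hulls, starting from $E_p$, reach at most $j$ new coordinates.

**Lemma 3.6.** *If $r\kappa\le d$, then $G(Z_r^p)\subset Z_{r+1}^p$.*

*Proof.* Let $\xi\in Z_r^p$ and $\sigma=s+r\kappa\le2d$. Let $X_i$ and $X_i^+$ be the $i$th sums in the definition of $Z_r^p$, evaluated at $\xi$ and at $G\xi$. We must prove that

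$$X_i^+\le\rho_i(\sigma+f_0+\kappa).$$

For $i=1$, this follows from $X_1^+\le X_1+f_0$. Let $i\ge2$, and put $k_0=pj+(i-1)w$. If $k_0\ge n$, the sum is empty. Otherwise, convexity gives

$$X_i^+-X_i=\varphi(V_n)-\varphi(V_{k_0})\le\varphi'(V_n)(V_n-V_{k_0}).$$

For $k>k_0$ we have $v_k\le d-(k_0+1)d^2-s$. On the other hand, $V_{k_0}$ is at least the mean of $v_{k_0-w+1},\dots,v_{k_0}$, which equals

$$d-\Big(k_0-\frac{w-1}2\Big)d^2-s-\frac{X_{i-1}-X_i}w.$$

Since $d^2w^2/2=2d\delta$, we obtain

$$X_i^+\le X_i+\frac{\varphi'(V_n)}w\big(X_{i-1}-X_i-2d\delta\big)_+.$$

With the factor $\varphi'(V_n)/w\le1$ held fixed, the right side is nondecreasing in both $X_{i-1}$ and $X_i$. Replacing them by their upper bounds yields

$$X_i^+\le\rho_i\sigma+\frac{\varphi'(V_n)}w\big((\rho_{i-1}-\rho_i)\sigma-2d\delta\big)_+\le\rho_i\Big(\sigma+\frac{2d}w\varphi'(V_n)\Big).$$

In Case (a), apply (3.12). In Case (b), $\rho_i=0$. □

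A scheme might still guess points of $B$ outside these convex hulls. To prevent this, we add small auxiliary coordinates that record which points are available.

Write $Y_{pN_0+r}=Z_r^p$ for $p\ge0$ and $0\le r<N_0$. By (3.15), the sets $Y_l$ increase with $l$. By Lemma 3.6 and (3.15),

$$G(Y_l)\subset Y_{l+1}\ \text{ in Case (a)},\qquad G(Y_l)\subset Y_l\ \text{ in Case (b)}. \tag{3.16}$$

Put $\Lambda=nN_0$ and $\eta=\varepsilon/\sqrt\Lambda$. In $\mathbb R^{n+1}\times\mathbb R^\Lambda$, define

$$K=\big\{(\xi,\eta\omega):\xi\in B,\ \operatorname{dist}(\xi,Y_l)\le\omega_l\le1\text{ for }0\le l<\Lambda\big\}, \tag{3.17}$$

$$T(\xi,\eta\omega)=(G\xi,\eta\omega'),\qquad\omega'=\begin{cases}(1,\omega_0,\dots,\omega_{\Lambda-2})&\text{in Case (a)},\\ \omega&\text{in Case (b)}.\end{cases}$$

Let $H_l$ be the coordinate subspace on which $\xi_k=0$ for $k>(\lfloor l/N_0\rfloor+1)j$ and $\omega_i=0$ for $i\ge l$.

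**Proposition 3.7.** *The set $K$ is compact and convex, and $T$ is a nonexpansive self-mapping of $K$ with*

$$\|x^*\|^2\le\|\xi^*\|^2+\varepsilon^2\le(1+2\varepsilon)^2. \tag{3.18}$$

*Moreover, the following hold for every $l\ge0$.*

(i) *$P_K(H_l)\subset H_{l+N_0}$.*

(ii) *In Case (a), $T(K\cap H_l)\subset H_{l+1}$. In Case (b), $T$ and all $J_\lambda$, $0<\lambda\le\infty$, map $K\cap H_l$ into itself.*

(iii) *No point with $\xi_n=0$ is an $\varepsilon$-solution.*

*Proof.* Distance functions of convex sets are convex and continuous, so $K$ is compact and convex. Lemma 3.5 shows that $T$ is nonexpansive.

In Case (a), (3.16) gives $\operatorname{dist}(G\xi,Y_{l+1})\le\operatorname{dist}(\xi,Y_l)$, and $\operatorname{dist}(G\xi,Y_0)\le1$ holds trivially. In Case (b), it gives $\operatorname{dist}(G\xi,Y_l)\le\operatorname{dist}(\xi,Y_l)$. Thus $T(K)\subset K$.

The point with $\xi=\xi^*$ and all $\omega_l=1$ is fixed. Since $\|\xi^*\|^2\le1+nd^2\le1+4\varepsilon$, we obtain (3.18).

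(i) Put $p=\lfloor l/N_0\rfloor+1$. Let $\Pi$ set to zero the coordinates $\xi_k$ with $k>pj$ and the coordinates $\omega_i$ with $i\ge pN_0$.

We claim that $\Pi K\subset K$. For $i\ge pN_0$, the truncated $\xi$ lies in $E_p\subset Y_i$. For $i<pN_0$, we have $Y_i\subset E_p$, so truncation fixes $Y_i$ and does not increase the distance to it. This proves the claim.

If $y\in H_l$, then $\Pi y=y$, and so $\|y-\Pi P_Ky\|\le\|y-P_Ky\|$. By uniqueness of the nearest point, $P_Ky=\Pi P_Ky\in H_{l+N_0}$.

(ii) For $l\ge\Lambda$, the subspace $H_l$ is the whole space. For $l<\Lambda$, a point of $K\cap H_l$ has $\omega_l=0$, and hence $\xi\in Y_l$. The assertions about $T$ follow from (3.15), (3.16) and the definition of $\omega'$. Lemma 2.3 gives the assertion about $J_\lambda$.

(iii) An $\varepsilon$-solution has $1+s\le(1+\varepsilon)(1+2\varepsilon)\le1+d/4$. If $\xi_n=0$, then $v_n\ge d-nd^2-d/4\ge d/2$. By (3.13), its residual is at least $f_0\ge4\varepsilon>\varepsilon\|x^*\|$, a contradiction. □

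**Theorem 3.8.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $0<\varepsilon\le1/64$. Suppose that a scheme, in the sense of Definition 2.4, finds an $\varepsilon$-solution with at most $M\ge1$ projections whenever $T$ is a nonexpansive self-mapping of a compact convex set $K\subset H$.*

(i) *Whatever the number of its other operations,*

$$M\ge\frac1{384\sqrt\varepsilon}.$$

(ii) *If the scheme is explicit and uses at most $N\ge2$ evaluations, then, whatever the number of its membership tests,*

$$\log N\ge\frac c{\varepsilon M\log(2+\varepsilon M^2)}. \tag{3.19}$$

*Proof.* Apply Lemma 2.5 to the problem (3.17).

For (i), use Case (b), with price $1$ for a projection and $0$ for all other operations. For (ii), use Case (a), with prices $N$ for a projection, $1$ for an evaluation, and $0$ for a membership test. Proposition 3.7 justifies these prices.

In either case the scheme spends at most $(M+1)N_0$. Its output therefore has $\xi_k=0$ for $k>(M+2)j$. By Proposition 3.7(iii), success requires

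$$3Mj\ge(M+2)j\ge n\ge\frac1{128\varepsilon}. \tag{3.20}$$

In Case (b) we have $j\le\varepsilon^{-1/2}$, which proves (i).

In Case (a), put $g=\lceil\log_2(1+1/\delta)\rceil$. Then (3.20) reads

$$\varepsilon Mwg\ge\frac1{384}. \tag{3.21}$$

If $\delta\ge1$, then $g=1$. If $\delta<1$, then $g\le C\delta^{-1/4}$. Since $\delta=4\varepsilon w^2$, inequality (3.21) now gives $\sqrt\varepsilon\,M\delta^{1/4}\ge c$, that is, $1/\delta\le C(\varepsilon M^2)^2$. In both situations,

$$g\le C\log(2+\varepsilon M^2).$$

Together with (3.21) and $w\le10\log N$, this proves (3.19). □

**Corollary 3.9.** *Let $H$ be infinite-dimensional. Let $N(\varepsilon,M)$ be the least $N\ge2$ for which some explicit scheme finds an $\varepsilon$-solution of every nonexpansive problem with at most $M$ projections and $N$ evaluations. The following hold as $\varepsilon\to0$.*

(i) *For each sufficiently large fixed $D$, $\log N(\varepsilon,\lceil D\varepsilon^{-1/2}\rceil)=\Theta(\varepsilon^{-1/2})$.*

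(ii) *For each fixed $a\in(1/2,1)$,*

$$\frac{c\,\varepsilon^{a-1}}{\log(1/\varepsilon)}\le\log N(\varepsilon,\lceil\varepsilon^{-a}\rceil)\le C\varepsilon^{a-1}.$$

(iii) *If $N(\varepsilon,M)\le\varepsilon^{-k}$ with $k\ge1$, then $M\ge c/(k\varepsilon\log^2(1/\varepsilon))$.*

*Proof.* Combine Theorem 3.4, with $L=1$, and Theorem 3.8. In (iii) we may assume that $M\le1/\varepsilon$, so that $\log(2+\varepsilon M^2)\le2\log(1/\varepsilon)$. □

## 4. Applications

We first return to Browder's method, which produces $J_\infty u$ for anchors $u\in K$. If these limits are available, the distance to $x^*$ itself decreases at a uniform rate, with no regularity assumption on $T$ beyond continuity.

**Theorem 4.1.** *For each integer $M\ge1$, there is a scheme using at most $M$ projections and $M$ steps $J_\infty$ whose output satisfies*

$$\|x-x^*\|\le\frac{C\|x^*\|}M$$

*for every problem. If $H$ is infinite-dimensional, every scheme with at most $M$ projections has $\|x-x^*\|\ge c\|x^*\|/M$ on some nonexpansive problem with $x^*\neq0$.*

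*Proof.* In Theorem 3.3, take $b=\lambda_i=\infty$ and the largest $\nu$ with $260\cdot2^{\nu/2}\le M$. If there is no such $\nu\ge1$, output $0$. Otherwise, the output $x$ of least norm is a fixed point, and Lemma 2.1 gives

$$\|x-x^*\|^2\le\|x\|^2-\|x^*\|^2\le6\cdot2^{-\nu}\|x^*\|^2.$$

For the lower bound, use Case (b) with $\varepsilon=(512M)^{-2}$. Then $(M+1)j\le n/2$. By Lemma 2.5, the $\xi$-part of the output vanishes on at least $n/2$ of the coordinates $1,\dots,n$. Each of these coordinates of $\xi^*$ is at least $3d/4$. The $\xi$-part of the output is therefore at distance at least $\frac34\sqrt\varepsilon$ from $\xi^*$.

The $\xi$-part of $x^*$ is a fixed point of $G$. By (3.18) and Lemma 2.1, it lies within $\varepsilon$ of $\xi^*$. Thus the error is at least

$$\tfrac34\sqrt\varepsilon-\varepsilon\ge\frac{\|x^*\|}{2048M}.\qquad\square$$

Next we estimate the cost of solving (1.3), where the projection occurs inside the implicit equation.

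**Corollary 4.2.** *Let $H$ be infinite-dimensional and $0<t\le1/256$, and let $y_t$ solve (1.3) with $\beta=1/2$. Suppose that a scheme finds $x\in K$ with $\|x-y_t\|\le t\|x^*\|$ for every nonexpansive problem. Then it obeys the bounds of Theorem 3.8 with $\varepsilon=4t$.*

*Proof.* Put $u=P_K[(1-t)y_t]$, so that $u-y_t=Ay_t$. Apply (3.2) with $x=y=y_t$ and $q=w=x^*$. By (1.1), we get $\Psi(y_t,u)\le\Psi(x^*,x^*)$. Hence (3.1) gives $\|y_t\|\le(1+t)\|x^*\|$. Also,

$$2\|y_t-Ty_t\|=\|u-Ty_t\|\le\|y_t-Ty_t\|+t\|y_t\|,$$

so $\|y_t-Ty_t\|\le2t\|x^*\|$. Since $T$ is nonexpansive, $x$ is a $4t$-solution. □

The upper bounds also apply to monotone equations.

**Corollary 4.3.** *Let $\mathcal A:K\to H$ be continuous and monotone, with a zero in $K$, and let $x^*$ be its zero of least norm. Suppose that $(I-\gamma\mathcal A)(K)\subset K$ for some $\gamma>0$. For $\varepsilon\in(0,1)$, a point $x\in K$ with*

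$$\gamma\|\mathcal Ax\|\le\varepsilon\|x^*\|,\qquad\|x\|\le(1+\varepsilon)\|x^*\|$$

*can be found with $O(\varepsilon^{-1/2})$ projections and as many resolvents of $\mathcal A$, all taken at points of $K$.*

*Proof.* Apply Theorem 3.3 to $T=I-\gamma\mathcal A$ with $b=\infty$. □

**Remark 4.4.** Theorem 3.3 covers the same mappings as Theorem ZSA1, moves the projection out of the implicit equation, and uses the optimal order of projections. Theorems 3.4 and 3.8 determine the trade-off for the mappings of Theorem ZSA2, with fixed $L\ge1$, up to a polynomial factor in the number of evaluations and the factor $\log(2+\varepsilon M^2)$ in the exponent. The latter factor is bounded when $M=O(\varepsilon^{-1/2})$. We have not determined whether it can be removed for larger $M$. The lower bounds concern deterministic schemes that access $K$ and $T$ through Definition 2.4, and they do not exclude faster methods based on a formula for a particular problem.
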